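\documentclass{llncs}

\usepackage{amsfonts}
\usepackage{amsmath}

\numberwithin{equation}{section}

\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{exam}{Example}
\newtheorem{cthm}{Theorem}
\numberwithin{cthm}{section}

\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\Rl{\mathbb{R}}
\def\var{{\rm Var}}
\def\VAR{{\rm VAR}}
\def\t{^\top}
\def\d{{\rm d}}
\def\e{{\rm e}}
\def\th{\theta}
\def\ths{{\theta_\star}}
\def\eps{\varepsilon}
\def\yo{y_{\rm obs}}
\def\tobs{t_{\rm obs}}
\def\ic{\hat d}
\def\Y{\mathcal{Y}}
\def\X{\mathcal{X}}
\def\grad{\nabla}

\begin{document}
\pagestyle{headings}

\title{Optimal Unbiased Use of MCMC Moves in Monte Carlo Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal unbiased use of MCMC moves}
\institute{}
\maketitle

\begin{abstract}
The martingale theory of adaptive Monte Carlo maximum likelihood uses estimates which are unbiased for every invariant Markov kernel. We ask how small their variance can be if they are computed from $l$ draws from an instrumental density, each followed by at most $n$ forward steps of the kernel. For exponential families on finite spaces we find the exact minimum in the Loewner order, for every kernel and all $l$ and $n$. It is described by a recursion of harmonic means and attained by an explicit estimator. The formula shows that the cost of unbiasedness is governed by the overlap of the instrumental and target densities. A resampling algorithm with one scalar control parameter comes close to this limit. In the weakly coupled autologistic model, it becomes efficient at about the eighth root of the simulation size needed with ordinary importance weights, and no scheme in our class has a smaller exponent.
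\end{abstract}

\section{Introduction}

Monte Carlo maximum likelihood (MCML) replaces an intractable norming constant by a simulated one \cite{GT}, \cite{Geyer}. Miasojedow, Niemiro, Palczewski and Rejchel \cite{MNPR} showed that the simulation may be tuned on the fly if it consists of conditionally unbiased increments. Their algorithm \texttt{ISReMC} produces such increments by importance sampling (IS), resampling and Markov chain Monte Carlo (MCMC). Its unbiasedness requires only that the kernel preserve the target. The kernel need not be reversible or ergodic, and its transition probabilities are never evaluated. However, the MCMC average is multiplied by the original mean importance weight, whose variance no number of MCMC steps reduces. In this paper we ask how much of that variance is really forced by unbiasedness.

We give an exact answer for every invariant kernel (Theorem \ref{Main}). From it we derive a lower bound in terms of the overlap of the instrumental and target densities (Theorem \ref{Lower}). We then show that a small change to \texttt{ISReMC} nearly attains this bound (Theorem \ref{Upper}). Finally we compute the resulting exponents for the model, instrumental density and Gibbs sampler used in \cite{MNPR} (Theorem \ref{Auto}).

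Several known methods improve the weights by using more than invariance. Linked importance sampling \cite{Neal} runs the time-reversed kernel. The estimators of \cite{RV}, \cite{NEO} follow an invertible dynamics in both directions, and weight harmonization \cite{CD} uses a coupling. Forward simulation suffices in regenerative methods based on Kac's formula \cite{Kac}, notably the Restore process \cite{Restore}, \cite{McKimm}. Our proofs of unbiasedness are finite-horizon forms of that idea. The role of the overlap is familiar from bridge sampling \cite{Bennett}, \cite{MW}. Optimality results there and in \cite{Kong} are asymptotic and presuppose samples from the target. We are not aware of an earlier determination of the least variance of unbiased estimators which use an arbitrary invariant kernel in the forward direction.

\section{Importance Sampling Followed by MCMC}

We work with the models of \cite[Section 3.2]{MNPR}.

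\begin{ass}
The space $\Y$ is finite and the measure $\d y$ charges every point. We have $f_\th(y)=\exp[\th\t t(y)]$ for $\th\in\Rl^d$, and $c(\th)=\int f_\th(y)\d y$. The log-likelihood $\ell(\th)=\th\t\tobs-\log c(\th)$, where $\tobs=t(\yo)$, has a maximizer $\ths$, and $D=\grad^2\ell(\ths)$ is negative definite.
\end{ass}

This assumption is in force throughout. Fix a parameter $\psi$ and put $f=f_\psi$ and $\pi=f/c(\psi)$. Let $h>0$ be an instrumental probability density and let $P$ be a Markov kernel which preserves $\pi$. We write $\Ex_\pi$ and $\Ex_h$ for expectations when the chain $Y^0,Y^1,\ldots$ starts from $\pi$ and from $h$. Put
\begin{equation}\nonumber
\rho=\frac h\pi,\qquad g=\frac{f_\ths\,(t-\tobs)}{c(\ths)\,\pi},\qquad \Sigma=\Ex_\pi gg\t .
\end{equation}
Then $\Ex_hZ=\Ex_\pi[\rho(Y^0)Z]$ for every function $Z$ of the chain, $\Ex_\pi g=0$, and $\Sigma$ is positive definite. If $\psi=\ths$, then $g=t-\tobs$ and $\Sigma=-D$. The mismatch between $h$ and $\pi$ will be measured by
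\begin{equation}\nonumber
R=\Ex_\pi\frac1\rho,\qquad \alpha(v)=\Ex_\pi\frac{\rho}{\rho+v}\quad(v>0),\qquad
\omega=\alpha(1)=\int\frac{h\pi}{h+\pi}\,\d y .
\end{equation}
Thus $R$ is the second moment of the importance weight $\pi/h$. We call $\omega$ the \textit{overlap}.

\subsection{Valid schemes}

The constant $c(\th)$ is an unbiased estimate of itself, so the question requires a class of problems over which unbiasedness is demanded. As in \cite{Kong}, we let the dominating measure vary. We also let the kernel vary.

\begin{defn}
An environment consists of a finite set $\X$, a map $\X\to\Y$, a measure $\nu$ on $\X$ and a Markov kernel on $\X$. Functions on $\Y$ are lifted to $\X$ by the map. We require that $\int h\,\d\nu=1$ and that the kernel preserve $f\,\d\nu$. A trajectory is the image in $\Y^{n+1}$ of the first $n+1$ states of the chain started from $h\,\d\nu$. We put $c_\nu(\th)=\int f_\th\,\d\nu$.
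\end{defn}

The \textit{actual} environment is $\X=\Y$ with $\d y$ and $P$. For an algorithm which sees a state only through the values of $t$ and $h$, as IS and \texttt{ISReMC} do, any other environment is just another finite exponential family with an invariant kernel.

\begin{defn}
An $(l,n)$-scheme is a rule which computes a differentiable function $\ic(\th)$ from $l$ independent trajectories and independent auxiliary randomness. It is valid if in every environment there is a number $\kappa>0$ such that
\begin{equation}\nonumber
\Ex\,\ic(\th)=\kappa\,c_\nu(\th),\qquad \Ex\,\grad\ic(\th)=\kappa\,\grad c_\nu(\th)\qquad\text{for all }\th .
\end{equation}
\end{defn}

We allow the unknown factor $\kappa$ because it does not affect the maximizer of the likelihood. A scheme need not generate the states which it does not read. For example, \texttt{ISReMC} draws $Y_1,\ldots,Y_l\sim h$, resamples $r$ of them with weights $f/h$, and runs the chain from each selected point. It returns the mean weight times the average of $f_\th/f$ over steps $s+1,\ldots,s+n$ of these chains. For $r=1$, the value used in the simulations of \cite{MNPR}, this is a valid $(l,s+n)$-scheme by \cite[Lemma 1]{MNPR}.

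We judge a scheme in the actual environment, by the matrix
\begin{equation}\label{V}
V=\Ex\,UU\t,\qquad U=\frac{\grad\ic(\ths)-\tobs\,\ic(\ths)}{\kappa\,c(\ths)} .
\end{equation}
Validity gives $\Ex U=0$. This $V$ is the middle factor of the asymptotic covariance $D^{-1}VD^{-1}$ of MCML; see \cite[Theorem 4]{MNPR} and Proposition \ref{CLT} below. Plain IS has $V=\Ex_\pi[gg\t/\rho]/l$.

\subsection{Optimal scheme}

Let $P^*H(y)=\Ex_\pi[H(Y^0)\mid Y^1=y]$. Define functions $u_k$ and $q_k$ on $\Y$ by
\begin{equation}\label{Rec}
u_0=0,\qquad \frac1{u_{k+1}}=P^*\Big(\frac1{\rho+u_k}\Big),\qquad q_k=\frac{u_k}{\rho+u_k}.
\end{equation}
For $n\ge1$ and $F:\Y\to\Rl$ put
\begin{equation}\label{J}
J_n(F)=\min_{G:\Y\to\Rl}\ \Ex_\pi\left[\frac{(F-G+PG)^2}{\rho}+\frac{P(G^2)-(PG)^2}{\rho+u_{n-1}}\right].
\end{equation}
This is a least squares problem. Its solution $G$ of least Euclidean norm is linear in $F$, and $J_n$ is a quadratic form. Let $V_n$ be the symmetric matrix with $e\t V_ne=J_n(e\t g)$ for all $e\in\Rl^d$. With this solution $G$, put
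\begin{equation}\nonumber
\begin{split}
&\chi=\frac{F-G+PG}{\rho},\qquad M_k=G(Y^k)-PG(Y^{k-1}),\\
&A_k=\frac1{(\rho+u_{n-k})(Y^0)}\prod_{i=1}^{k-1}q_{n-k+i}(Y^i)\qquad(1\le k\le n),
\end{split}
\end{equation}
and define a function of the trajectory by
\begin{equation}\label{X}
X(F)=\chi(Y^0)+\sum_{k=1}^nA_kM_k .
\end{equation}

\begin{center}\tt Algorithm OptMC\end{center}
\begin{enumerate}\tt
\item Draw $l$ independent points from $h$ and apply $n$ steps of the kernel to each.
\item Return $\ic(\th)$, the average of $X(f_\th/\pi)$ over the $l$ trajectories.
\end{enumerate}

The functions $\pi$, $\rho$, $u_k$, $G$ and $PG$ are control parameters of this algorithm and stay fixed when the environment changes. The reversed kernel enters only their definition and is never simulated. Like the optimal instrumental density in \cite[Section 2.3]{MNPR}, these parameters are not available in practice. In Section \ref{Overlap} we replace them by a single number. Martingale differences of the form $M_k$ are standard in the theory of control variates for MCMC \cite{DK}. The essential new ingredient is the system of weights $A_k$.

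Call a signed measure on $\Y^{n+1}$ \textit{stationary} if its marginals on the first $n$ and the last $n$ coordinates coincide. The integral of a function of consecutive coordinates is then unchanged when these coordinates are shifted within $\{0,\ldots,n\}$. Let $S$ be the law of $(Y^0,\ldots,Y^n)$ under $\Pr_\pi$.

\begin{lemma}\label{Unbiased}
For every stationary signed measure $\mu$,
\begin{equation}\nonumber
\int\rho(Y^0)X(F)\,\d\mu=\int F(Y^0)\,\d\mu .
\end{equation}
Consequently \texttt{OptMC} is valid, with $\kappa=1$.
\end{lemma}

\begin{proof}
Shift the term $\rho(Y^0)A_kM_k$ forward by $j=n-k$. It becomes
\begin{equation}\nonumber
\big(1-q_j(Y^j)\big)\prod_{i=j+1}^{n-1}q_i(Y^i)\cdot M_n .
\end{equation}
The sum of the coefficients of $M_n$ over $j=0,\ldots,n-1$ telescopes to $1-\prod_{i=0}^{n-1}q_i(Y^i)$. This equals $1$, because $q_0=0$. Since $\int M_n\,\d\mu=\int(G-PG)(Y^0)\,\d\mu$ and $\rho\chi=F-G+PG$, the identity follows.

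In any environment the law of a trajectory is $[c_\nu(\psi)/c(\psi)]\,\rho(Y^0)\,\mu$, where $\mu$ is the image of the law of the chain started from $f\,\d\nu/c_\nu(\psi)$. The measure $\mu$ is stationary, so $X(F)$ has mean $\int F\pi\,\d\nu$. Apply this to $f_\th/\pi$ and, using linearity of $X$, to its derivatives in $\th$. \qed
\end{proof}

This proof works for arbitrary nonnegative $u_1,\ldots,u_{n-1}$ and arbitrary functions in place of $G$ and $PG$. The choices \eqref{Rec} and \eqref{J} are made for the sake of the next lemma. It says that $X(F)$ is also a direction in which $S$ can be perturbed without losing stationarity.

\begin{lemma}\label{Score}
The signed measure $X(F)\,S$ is stationary, and
\begin{equation}\label{Moments}
\Ex_hX(F)^2=\Ex_\pi[F(Y^0)X(F)]=J_n(F).
\end{equation}
\end{lemma}

\begin{proof}
The second term of \eqref{J} has expectation $\Ex_\pi[A_1M_1^2]$. Differentiate \eqref{J} at $G$ in a direction $H$. Since $\Ex_\pi[M_1\mid Y^0]=0$, we obtain
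\begin{equation}\label{Normal}
\Ex_\pi[\chi\,(H-PH)]=\Ex_\pi[A_1M_1H(Y^1)] .
\end{equation}
The left side equals $\Ex_\pi[(\chi(Y^1)-\chi(Y^0))H(Y^1)]$. As $H$ is arbitrary,
\begin{equation}\label{First}
\Ex_\pi[\chi(Y^0)+A_1M_1\mid Y^1]=\chi(Y^1).
\end{equation}
Put $\Phi(Y^0,\ldots,Y^{n-1})=\chi(Y^0)+\sum_{k=1}^{n-1}A_kM_k$. Because $M_n$ is a martingale difference,
\begin{equation}\nonumber
\Ex_\pi[X(F)\mid Y^0,\ldots,Y^{n-1}]=\Phi(Y^0,\ldots,Y^{n-1}).
\end{equation}
Given $Y^1,\ldots,Y^n$, the law of $Y^0$ is $P^*(Y^1,\cdot)$. Hence for $k\ge2$ the recursion \eqref{Rec} gives
\begin{equation}\nonumber
\begin{split}
\Ex_\pi[A_kM_k\mid Y^1,\ldots,Y^n]
&=\frac{M_k}{u_{n-k+1}(Y^1)}\prod_{i=1}^{k-1}q_{n-k+i}(Y^i)\\
&=\frac{M_k}{(\rho+u_{n-k+1})(Y^1)}\prod_{i=2}^{k-1}q_{n-k+i}(Y^i).
\end{split}
\end{equation}
This is $A_{k-1}M_{k-1}$ shifted by one step. Together with \eqref{First} it shows that
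\begin{equation}\nonumber
\Ex_\pi[X(F)\mid Y^1,\ldots,Y^n]=\Phi(Y^1,\ldots,Y^n).
\end{equation}
Both marginals of $X(F)\,S$ thus have density $\Phi$ with respect to the common marginal of $S$, which proves stationarity.

Lemma \ref{Unbiased} with $\mu=X(F)\,S$ gives the first equality in \eqref{Moments}. The middle term there equals $\Ex_\pi[F\chi]$, since the $M_k$ are martingale differences. Finally, \eqref{Normal} with $H=G$ gives $\Ex_\pi[\chi(G-PG)]=\Ex_\pi[A_1M_1^2]$. Therefore
$\Ex_\pi[F\chi]=\Ex_\pi[\rho\chi^2]+\Ex_\pi[A_1M_1^2]=J_n(F)$. \qed
\end{proof}

We can now prove our main result. The symbol $\succeq$ denotes the Loewner order.

\begin{thm}\label{Main}
Let $P$ be any kernel which preserves $\pi$, and let $l,n\ge1$. Every valid $(l,n)$-scheme satisfies
\begin{equation}\nonumber
V\succeq V_n/l .
\end{equation}
Equality holds for \texttt{OptMC}. Every scheme which attains equality has almost surely the same vector $U$ as \texttt{OptMC}.
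\end{thm}

\begin{proof}
Fix $e\in\Rl^d$ and put $F=e\t g$ and $X=X(F)$. Let $X_1,\ldots,X_l$ be the values of $X$ on the $l$ trajectories, and let $\bar X$ be their average. By the two lemmas, $\Ex_hX=\Ex_\pi F=0$ and $\Ex\bar X^2=J_n(F)/l$. For \texttt{OptMC}, linearity gives $e\t U=\bar X$, so equality holds.

For the lower bound we construct environments for which $X$ is the score. If $\eps>0$ is small, then $\mu=(1+\eps X)S$ is a positive stationary measure with the same support as $S$. Let $\X$ be this support, mapped to $\Y$ by the first coordinate, and let $\mu^-$ be the common marginal of $\mu$ on $n$ coordinates. Consider the kernel which moves
\begin{equation}\nonumber
(y^0,\ldots,y^n)\ \text{ to }\ (y^1,\ldots,y^n,y)\quad\text{with probability}\quad
\frac{\mu(y^1,\ldots,y^n,y)}{\mu^-(y^1,\ldots,y^n)} .
\end{equation}
By stationarity it is well defined and preserves $\mu$. Put $\nu=\mu/\pi(y^0)$. Then $f\,\d\nu=c(\psi)\,\d\mu$ and $\int h\,\d\nu=\Ex_h(1+\eps X)=1$, so we have an environment. Its trajectory coincides with the initial state in $\X$. The law of this trajectory therefore has density $1+\eps X$ with respect to the actual one. Moreover, by \eqref{Moments},
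\begin{equation}\nonumber
\frac{e\t[\grad c_\nu(\ths)-\tobs\,c_\nu(\ths)]}{c(\ths)}=\int F(Y^0)\,\d\mu=\eps J_n(F).
\end{equation}

Take any valid scheme and let $\kappa_\eps$ be its constant in this environment. With expectations taken in the actual environment, validity means that
\begin{equation}\nonumber
\Ex\Big[\ic(\ths)\prod_{i=1}^l(1+\eps X_i)\Big]=\kappa_\eps c_\nu(\ths),\qquad
\Ex\Big[e\t U\prod_{i=1}^l(1+\eps X_i)\Big]=\frac{\kappa_\eps}{\kappa}\,\eps J_n(F).
\end{equation}
As $\eps\to0$ we have $c_\nu(\ths)\to c(\ths)$, so the first equality gives $\kappa_\eps\to\kappa$. Divide the second by $\eps$ and use $\Ex U=0$. In the limit, $\Ex[e\t U\,\bar X]=J_n(F)/l=\Ex\bar X^2$. Hence
\begin{equation}\nonumber
\Ex(e\t U)^2=J_n(F)/l+\Ex(e\t U-\bar X)^2,
\end{equation}
which proves the bound and the uniqueness. \qed
\end{proof}

The last step is the classical argument for locally best unbiased estimators \cite{Barankin}. Since the optimum is in the Loewner order, one scheme minimizes the trace, the determinant and the largest eigenvalue of $D^{-1}VD^{-1}$. Note also that the bound is not produced by reducible chains. If $P$ is irreducible and aperiodic, then so are all the kernels used in the proof.

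\subsection{Ideal kernel and long trajectories}

We call $P$ \textit{ideal} if it draws from $\pi$ independently of the current state. In this case the $u_k$ are numbers, with $1/u_{k+1}=\Ex_\pi[1/(\rho+u_k)]$, and the optimum has a closed form.

\begin{corollary}\label{Ideal}
If $P$ is ideal, then
\begin{equation}\nonumber
V_n=\frac{\Sigma-\alpha(u_n)\,\VAR_\beta\,g}{u_n},\qquad\text{where}\quad\beta\propto\frac{h\pi}{h+u_n\pi}.
\end{equation}
\end{corollary}

\begin{proof}
Let $F=e\t g$ and $p=\rho/(\rho+u_n)$. As $G$ varies, $\phi=F-G+PG$ runs through all functions with $\Ex_\pi\phi=0$. The expression minimized in \eqref{J} is
\begin{equation}\nonumber
\Ex_\pi\Big[\frac{\phi^2}{\rho}+\frac{(F-\phi)^2}{u_n}\Big]
=\frac1{u_n}\Ex_\pi\Big[(1-p)F^2+\frac{(\phi-pF)^2}{p}\Big].
\end{equation}
By the Schwarz inequality, $\Ex_\pi[(\phi-pF)^2/p]\ge(\Ex_\pi pF)^2/\Ex_\pi p$, with equality for $\phi=p(F-\Ex_\beta F)$. It remains to substitute $\Ex_\pi p=\alpha(u_n)$ and $\beta=p\pi/\alpha(u_n)$. \qed
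\end{proof}

For $h=\pi$ we get $u_n=n$ and $V_n=\Sigma/(n+1)$, as expected. In general $u_n$ plays the part of an effective number of MCMC steps, and $\beta$ has the form of the optimal bridge density of \cite{Bennett}, \cite{MW}. The next corollary shows that a long trajectory removes the effect of $h$ entirely.

\begin{corollary}\label{Long}
Let $P$ be irreducible and let $\Sigma_P$ be the asymptotic covariance of the ordinary MCMC average of $g$. Then $nV_n\to\Sigma_P$.
\end{corollary}

\begin{proof}
The map $Tu=1/P^*(1/(\rho+u))$ is monotone. Since $\Ex_\pi\rho=1$, the equation $\varphi=P^*(\rho+\varphi)-1$ has a solution. For real $x\to\infty$ we have $T(x+\varphi)=x+1+\varphi+O(1/x)$. Also $u_k\ge k\min\rho\to\infty$. Thus at each step $\min(u_k-\varphi)$ grows by at least $1-o(1)$, and $\max(u_k-\varphi)$ by at most $1+o(1)$. It follows that $u_k/k\to1$.

Let $F=e\t g$ and let $\hat G$ solve $\hat G-P\hat G=F$. Recall that $\sigma^2=e\t\Sigma_Pe$ equals $\Ex_\pi[P(\hat G^2)-(P\hat G)^2]$. Using $\hat G$ in \eqref{J} gives $nJ_n(F)\le\sigma^2+o(1)$. The minimizers $G_n$ must then satisfy $G_n-PG_n\to F$, so $G_n\to\hat G$ modulo constants. The second term in \eqref{J} now gives $nJ_n(F)\ge\sigma^2-o(1)$. \qed
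\end{proof}

In comparison, \texttt{ISReMC} with $l=r=1$ and fixed burn-in has $nV\to R\,\Sigma_P$. The following example shows that the restriction to forward moves has a real price, so Theorem \ref{Main} describes a different optimum from the one available with time reversal.

\begin{exam}\label{Reversal}
Let $\Y=\{1,\ldots,M\}\times\{-1,0,1\}$ with counting measure, $t(j,x)=x$, $\tobs=0$ and $\psi=\ths=0$. Let $\rho(j,x)=2j/(M+1)$ and let $P$ be ideal. Here $g$ and $\rho$ are independent under $\pi$, so Corollary \ref{Ideal} gives $V_n=\Sigma/u_{n+1}$. As $M\to\infty$, we have $\Ex_\pi[1/(\rho+\eps)]\to\frac12\log(1+2/\eps)$ for every $\eps>0$. By induction $u_k\to0$ for every $k$. Therefore $V_n\to\infty$ for every fixed $n$.

If the reversed kernel may be used, one step is enough. Following \cite{Neal}, place a draw from $h$ at time $0$ or $1$ with equal probabilities, and generate the other state with $P$ or $P^*$, respectively. The pair has law $\frac12(\rho(Y^0)+\rho(Y^1))S$. The corresponding IS estimator has $U=(g(Y^0)+g(Y^1))/(\rho(Y^0)+\rho(Y^1))$ and
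\begin{equation}\nonumber
V=\Sigma\,\Ex_\pi\frac1{\rho(Y^0)+\rho(Y^1)}\le\frac\Sigma2\big(\Ex_\pi\rho^{-1/2}\big)^2\le2\Sigma .
\end{equation}
\end{exam}

\section{Degeneracy of weights and the overlap}\label{Overlap}

Corollary \ref{Long} does not say how long the trajectory must be. We show that, for nondegenerate and rapidly mixing kernels, the relevant scale is $1/\omega$.

\subsection{Lower bound}

Some randomness in the kernel has to be assumed. Indeed, if $P$ moves deterministically around a cycle through all of $\Y$, then \eqref{J} gives $V_1=0$.

\begin{ass}\label{Nondeg}
For some $\delta>0$ we have $\Ex_\pi\VAR\big(g(Y^1)\mid Y^0,Y^2\big)\succeq\delta\Sigma$.
\end{ass}

The ideal kernel has $\delta=1$. We verify the assumption for a Gibbs sampler in Section \ref{Autologistic}. Put $\Gamma=\max_yg(y)\t\Sigma^{-1}g(y)$.

\begin{thm}\label{Lower}
If Assumption \ref{Nondeg} holds, then every valid $(l,n)$-scheme satisfies
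\begin{equation}\label{LowerV}
V\succeq\frac{\delta-16\,\Gamma n\,\alpha(v)}{4\,lv}\,\Sigma\qquad\text{for all }v>0 .
\end{equation}
In particular,
\begin{equation}\label{LowerOmega}
V\succeq\frac{\delta^2}{256\,\Gamma}\cdot\frac{\Sigma}{l\,n\,\omega}\qquad\text{whenever}\quad n\le\frac{\delta}{32\,\Gamma\omega}.
\end{equation}
\end{thm}

\begin{proof}
Step 1: the functions $u_k$ grow slowly. The function $\lambda(x)=x/(x+v)$ is subadditive, and $z\mapsto\lambda(1/z)=1/(1+vz)$ is convex. By \eqref{Rec} and Jensen's inequality,
\begin{equation}\nonumber
\lambda(\rho+u_{k+1})\le\lambda(\rho)+P^*\lambda(\rho+u_k).
\end{equation}
Hence $w=\rho+u_{n-1}$ satisfies $\Ex_\pi\lambda(w)\le n\alpha(v)$, and so $\Pr_\pi(w>v)\le2n\alpha(v)$. The event $B=\{w(Y^0)\le v,\ w(Y^1)\le v\}$ thus has $\Pr_\pi(B^c)\le4n\alpha(v)$.

Step 2: a small $J_n(F)$ makes $F(Y^1)$ predictable from $Y^0$ and $Y^2$. Let $F=e\t g$, let $G$ be the minimizer in \eqref{J}, and put $\phi=F-G+PG$ and $Z=PG(Y^0)-G(Y^2)$. Then
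\begin{equation}\nonumber
F(Y^1)-Z=M_1+\big(\phi(Y^1)+M_2\big).
\end{equation}
We have $\Ex_\pi[M_1^2;\,w(Y^0)\le v]\le vJ_n(F)$. Since $\rho\le w$ and $\Ex_\pi[M_2\mid Y^1]=0$, we also have $\Ex_\pi[(\phi(Y^1)+M_2)^2;\,w(Y^1)\le v]\le vJ_n(F)$. Therefore
\begin{equation}\nonumber
\Ex_\pi[(F(Y^1)-Z)^2;\,B]\le4vJ_n(F).
\end{equation}

Step 3. Let $\tilde Z$ be the projection of $Z$ onto $[-\max|F|,\max|F|]$. It is a function of $(Y^0,Y^2)$, and $\max F^2\le\Gamma\,\Ex_\pi F^2$. By Assumption \ref{Nondeg} and the first two steps,
\begin{equation}\nonumber
\delta\,\Ex_\pi F^2\le\Ex_\pi(F(Y^1)-\tilde Z)^2\le4vJ_n(F)+16\,\Gamma n\,\alpha(v)\,\Ex_\pi F^2 .
\end{equation}
Theorem \ref{Main} now yields \eqref{LowerV}. The function $v\alpha(v)$ is increasing, so $\alpha(v)\le\omega/v$ for $v\le1$. The choice $v=32\,\Gamma n\omega/\delta$ gives \eqref{LowerOmega}. \qed
\end{proof}

\subsection{Variance reduction via resampling and discounting}

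To obtain a usable algorithm, we replace the functions $u_k$, $k\ge1$, by one constant, drop the function $G$, and use resampling so that only one chain is run. Fix $a>0$ and put
\begin{equation}\nonumber
W=\frac{f}{h+af},\qquad q=aW .
\end{equation}

\begin{center}\tt Algorithm DiscMC\end{center}
\begin{enumerate}\tt
\item Draw $Y_1,\ldots,Y_l\sim h$ and compute $W_\bullet=\sum_{i=1}^lW(Y_i)$.
\item Set $Y^0=Y_i$ with probability $W(Y_i)/W_\bullet$.
\item Run the chain $Y^0,\ldots,Y^n$. Put $Q_0=1$ and $Q_k=Q_{k-1}\,q(Y^k)$.
\item Return
\begin{equation}\nonumber
\ic(\th)=\frac{W_\bullet}{l}\left[\sum_{k=0}^{n-1}Q_k\frac{f_\th(Y^k)}{f(Y^k)}
+\frac{Q_n}{1-q(Y^0)}\,\frac{f_\th(Y^n)}{f(Y^n)}\right].
\end{equation}
\end{enumerate}

The factor $Q_k$ is the survival probability of a chain killed with odds $h/(af)$. For $l=1$ and $n=\infty$, the sum is thus a discrete-time Restore tour \cite{Restore} with the killing averaged out. The last term corrects exactly for stopping at time $n$.

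\begin{thm}\label{Upper}
Algorithm \texttt{DiscMC} is valid with $\kappa=1$, for every $a>0$. Put $v=a\,c(\psi)$. Suppose that
\begin{equation}\nonumber
n\ge1+\frac{\log(1+vR)}{\alpha(v)}
\end{equation}
and that $P(y,\d y')\le(1+1/n)\,\pi(y')\d y'$ for all $y$. Then
\begin{equation}\nonumber
V\preceq70\Big(\frac1{lv}+\alpha(v)\Big)\Sigma .
\end{equation}
\end{thm}

\begin{proof}
Write $p=1-q=\rho/(\rho+v)$. For $F:\Y\to\Rl$ let
\begin{equation}\nonumber
Z=F(Y^0)+\sum_{k=1}^{n-1}Q_kF(Y^k)+\frac{Q_nF(Y^n)}{p(Y^0)}=Z_1+Z_2+Z_3 .
\end{equation}
Consider any environment. Average over the resampling step and use $hW=fp$. This shows that the mean of $W_\bullet Z/l$ is $c_\nu(\psi)$ times the mean of $p(Y^0)Z$ for the stationary chain. Shift each term of $p(Y^0)Z$ so that $F$ is evaluated at $Y^n$. The coefficient of $F(Y^n)$ becomes
\begin{equation}\nonumber
\sum_{j=1}^np(Y^j)\prod_{i=j+1}^nq(Y^i)+\prod_{i=1}^nq(Y^i)=1 .
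\end{equation}
Hence
\begin{equation}\label{DiscMean}
\Ex[W_\bullet Z/l]=\int Ff\,\d\nu\qquad\text{for every }F,
\end{equation}
which implies validity.

Now let $F=e\t g$, $\sigma^2=\Ex_\pi F^2$, $\alpha=\alpha(v)$ and $b=1/(\rho+v)$. Then $e\t U=l^{-1}\sum_ib(Y_i)\,Z$. Put $m(y)=\Ex[Z^2\mid Y^0=y]$. Since $b\le1/v$ and $\Ex_hb=\alpha$,
\begin{equation}\nonumber
\begin{split}
e\t Ve&=\frac1{l^2}\sum_{i,j}\Ex[b(Y_j)b(Y_i)m(Y_i)]
=\frac1l\Ex_h[b^2m]+\frac{l-1}{l}\,\alpha\,\Ex_h[bm]\\
&\le\Big(\frac1{lv}+\alpha\Big)\Ex_\pi[p(Y^0)Z^2].
\end{split}
\end{equation}
The last expectation is at most $(1+1/n)^n\le\e$ times its value for the ideal kernel. As $25\e<70$, it suffices to bound that value by $25\sigma^2$.

So let the $Y^k$ be i.i.d.\ with density $\pi$. We have $\Ex_\pi p=\alpha$ and $\Ex_\pi Q_k^2\le(1-\alpha)^k$. Clearly $\Ex_\pi[p(Y^0)Z_1^2]\le\sigma^2$. Since $\Ex_\pi[1/p]=1+vR$, the condition on $n$ gives
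\begin{equation}\nonumber
\Ex_\pi[p(Y^0)Z_3^2]\le(1+vR)(1-\alpha)^{n-1}\sigma^2\le\sigma^2 .
\end{equation}
Let $\zeta=\Ex_\pi[qF]=-\Ex_\pi[pF]$, so that $|\zeta|\le\sigma\sqrt\alpha$. Then
\begin{equation}\nonumber
Z_2=\sum_{k=1}^{n-1}Q_{k-1}\big((qF)(Y^k)-\zeta\big)+\zeta\sum_{k=1}^{n-1}Q_{k-1}.
\end{equation}
The first sum has orthogonal terms, so its $L^2$ norm is at most $\sigma/\sqrt\alpha$. The norm of the second term is at most $|\zeta|/(1-\sqrt{1-\alpha})\le2\sigma/\sqrt\alpha$. Because $Z_2$ is independent of $Y^0$, we get $\Ex_\pi[p(Y^0)Z_2^2]\le9\sigma^2$. Minkowski's inequality gives $\Ex_\pi[p(Y^0)Z^2]\le(1+3+1)^2\sigma^2$. \qed
\end{proof}

Any irreducible aperiodic kernel satisfies the condition on $P$ after thinning, and unbiasedness does not depend on that condition. Theorems \ref{Lower} and \ref{Upper} describe the same trade-off. With a trajectory of length about $1/\alpha(v)$, each draw from $h$ is worth about $v$ draws from $\pi$, up to a total of $1/\alpha(v)$ if one chain is run. The two statements differ by constants, $\delta$, $\Gamma$, the logarithm and the thinning factor. For $v=1$ and $l\ge1/\omega$ we obtain $V\preceq140\,\omega\Sigma$, and $R$ enters the cost only through $\log(1+R)$.

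\subsection{Asymptotics of the adaptive version}

The choice $v=1$ requires $c(\psi)$. This causes no bias, since $a$ can be learned together with $\psi$ in the algorithm \texttt{AdapMCML} of \cite{MNPR}. Let $\hat c_m$ be the average of $m$ outputs of \texttt{DiscMC}. The $j$th output uses $f_{\psi_j}$, $h_{\psi_j}$, $P_{\psi_j}$ and $a_j$, where $(\psi_j,a_j)$ depends on the earlier simulation. Let $\hat\th_m$ maximize $\th\t\tobs-\log\hat c_m(\th)$. The following is the counterpart of \cite[Theorem 4]{MNPR}.

\begin{prop}\label{CLT}
Let $h_\psi>0$ and $P_\psi$ be continuous in $\psi$. Suppose that $(\psi_m,a_m)$ stays in a compact subset of $\Rl^d\times(0,\infty)$ and converges almost surely to a constant $(\psi,a)$. Then $\hat\th_m\to\ths$ almost surely and
\begin{equation}\nonumber
\sqrt m\,(\hat\th_m-\ths)\to\mathcal N(0,D^{-1}VD^{-1})\quad\text{in distribution},
\end{equation}
where $V$ is the matrix \eqref{V} of \texttt{DiscMC} at $(\psi,a)$.
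\end{prop}

\begin{proof}
We have $\hat c_m(\th)=\int f_\th\,\d\hat\nu_m$, where $\hat\nu_m$ is an average of uniformly bounded positive random measures on $\Y$. By \eqref{DiscMean} their conditional means equal $\d y$. Their conditional covariances are continuous functions of $(\psi_j,a_j)$ and therefore converge. By Theorem \ref{MG} in the Appendix, $\hat\nu_m$ is strongly consistent and asymptotically normal. For $\nu$ near $\d y$, the maximizer is the unique solution of $\int(t-\tobs)f_\th\,\d\nu=0$, by strict concavity. By the implicit function theorem it is smooth in $\nu$, with derivative $\dot\nu\mapsto D^{-1}\int g\pi\,\d\dot\nu$ at $\d y$. The delta method completes the proof. \qed
\end{proof}

For example, one may take $a_{m+1}=1/\hat c_m(\psi_{m+1})$, truncated to a compact interval which contains $1/c(\psi)$. Consistency of $\hat\nu_m$ does not require convergence of $a_m$, so this rule gives $a_m\to1/c(\psi)$ whenever $\psi_m\to\psi$.

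\section{Autologistic model}\label{Autologistic}

Let $\Y=\{0,1\}^N$, where the $N\ge4$ sites form a square lattice with free boundary. The sufficient statistic is $t=(T_0,T_1)$, where
\begin{equation}\nonumber
T_0=\sum_iy^{(i)},\qquad T_1=\sum_{i\sim j}y^{(i)}y^{(j)},
\end{equation}
and the second sum runs over edges. As in \cite[Section 4]{MNPR}, $P$ is one sweep of the deterministic scan Gibbs sampler, and $h$ is the pseudo-likelihood density
\begin{equation}\nonumber
h\propto\exp(\psi_0T_0+\psi_1T_2),\qquad T_2=\sum_{i\sim j}\big(y^{(i)}\yo^{(j)}+y^{(j)}\yo^{(i)}\big).
\end{equation}
We take $\psi=\ths$, the value at which the adaptation in \cite{MNPR} aims.

\subsection{Critical size of an increment}

Suppose that one increment is allotted $K$ draws from $h$ and $K$ sweeps. Then $KV$ is the variance per unit of allotted work. Independent sampling from $\pi$ would give $\Sigma$.

\begin{thm}\label{Auto}
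For every $b_0>0$ there are positive constants $\eps_0$ and $C$ such that the following holds whenever $|\psi_0|\le b_0$ and $0<|\psi_1|\le\eps_0$.
\begin{enumerate}
\item[(a)] If $K\le1/(CN^4\omega)$, every valid $(K,K)$-scheme has $KV\succeq\Sigma/(CN^6K\omega)$.
\item[(b)] For some $K\le CN^2/\omega$, thinned \texttt{DiscMC} with $a=1/c(\psi)$ uses at most $K$ draws and $K$ sweeps, and has $KV\preceq CN^2\Sigma$.
\item[(c)] \texttt{ISReMC} with $l\le K$, $rn\le K$ and any burn-in has $KV\succeq R\,\Sigma/(CN^2K)$.
\item[(d)] We have $\psi_1^2N/C\le\log R\le C\psi_1^2N$ and
\begin{equation}\nonumber
\Big|\log\frac1\omega-\frac18\log R\Big|\le C\Big(|\psi_1|\log R+\sqrt{\log R}+1\Big).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Below, $\gamma>0$ and the constants in $O(\cdot)$ depend only on $b_0$.

Step 1: nondegeneracy. Let $F=e\t g$ with $e=(e_0,e_1)$, and fix two adjacent sites. The product $P(Y^0,Y^1)P(Y^1,Y^2)$ consists of single-site conditional probabilities, all bounded away from zero. Only $O(1)$ of them involve the values of $Y^1$ at the two sites. Given $Y^0$, $Y^2$ and the rest of $Y^1$, each of the four configurations of these sites therefore has probability bounded away from zero. The corresponding values of $F$ satisfy
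\begin{equation}\nonumber
F_{11}-F_{10}-F_{01}+F_{00}=e_1,\qquad F_{10}-F_{00}=e_0+ke_1,\quad\text{with }0\le k\le3 .
\end{equation}
Their range is thus at least a constant multiple of $|e|$. Hence, for all values of $Y^0$ and $Y^2$,
\begin{equation}\label{CondVar}
\var\big(F(Y^1)\mid Y^0,Y^2\big)\ge\gamma|e|^2 .
\end{equation}
Since $|g|=O(N)$, we get $\gamma I\preceq\Sigma\preceq O(N^2)I$ and $\Gamma=O(N^2)$, and Assumption \ref{Nondeg} holds with $1/\delta=O(N^2)$. Part (a) follows from \eqref{LowerOmega}.

For (c), condition on the draws from $h$, the resampled points, and the states at times $s,s+2,\ldots$ of every chain, extended by one step if necessary. At least $rn/2$ of the averaged states remain. They are conditionally independent and \eqref{CondVar} applies to each. The mean importance weight divided by $c(\psi)$ has second moment at least $R/l$. Thus $e\t Ve\ge\gamma|e|^2R/(2lrn)$, which gives (c).

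Step 2: mixing. Changing one neighbour changes a single-site conditional probability by at most $|\psi_1|/4$. Run two chains with common uniform variables. In each sweep, the largest probability of disagreement at a site is multiplied by at most $|\psi_1|\le1/2$. After $k$ sweeps the total variation distance from $\pi$ is therefore at most $N2^{-k}$. Since $\log\pi$ and $\log\rho$ are $O(N)$, the kernel $P^k$ satisfies the condition of Theorem \ref{Upper} for some $k=O(N+\log n)$. Take $v=1$, $l=\lceil1/\omega\rceil$ and $n=\lceil1+\log(1+R)/\omega\rceil$. Then $n=O(N/\omega)$, $k=O(N)$ and $V\preceq140\,\omega\Sigma$. This proves (b).

Step 3: an analytic bound. Let $\Ex_0$ refer to the product distribution proportional to $\exp(\psi_0T_0)$. For complex $z=(z_1,z_2)$ with $|z_1|,|z_2|<\eta$, put $\Xi(z)=\Ex_0\exp(z_1T_1+z_2T_2)$. The exponent is a sum of edge terms $I_{ij}$ with $|I_{ij}|\le3\eta$. Expand $\prod_{i\sim j}(1+(\e^{I_{ij}}-1))$ and factor each term over connected components. This writes $\Xi$ as a sum over families of vertex-disjoint connected edge sets. A set with $k$ edges has weight of modulus at most $(\e^{3\eta}-1)^k$, and at most $\e^{O(k)}$ such sets contain a given site. For a small absolute $\eta$, Theorem \ref{KP} in the Appendix applies, with $L$ equal to the number of edges. So $\Xi\ne0$ on the polydisc.

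The analytic function $\log\Xi$ vanishes at $0$ and has real part at most $6\eta N$. The Borel--Carath\'eodory inequality on complex lines through $0$ gives $|\log\Xi|=O(N)$ on the polydisc of radius $\eta/2$. By Cauchy's estimates, the second and third derivatives of $\log\Xi$ are $O(N)$ on the polydisc of radius $\eta/4$.

Step 4: the exponents. Let $\Lambda(x)=\log\Ex_\pi\rho^x$ and $\tau^2=\psi_1^2\,\var_0(T_1-T_2)$. The projection of $T_1-T_2$ orthogonal to affine functions is $\sum_{i\sim j}(y^{(i)}-\Ex_0y^{(i)})(y^{(j)}-\Ex_0y^{(j)})$. Its terms are orthogonal, so its variance is of order $N$. Together with Step 3, this shows that $\tau^2$ is of exact order $\psi_1^2N$.

Now $\Lambda''(x)$ is $\psi_1^2$ times the variance of $T_1-T_2$ under the density proportional to $\pi\rho^x$. This density corresponds to $z=((1-x)\psi_1,x\psi_1)$. By Step 3,
\begin{equation}\nonumber
\Lambda''(x)=\tau^2\big(1+O(|\psi_1|)\big)\qquad\text{for }|x|\le1 .
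\end{equation}
Since $\Lambda(0)=\Lambda(1)=0$, the function $\Lambda$ has its minimum at some $x_\star\in(0,1)$, and
\begin{equation}\nonumber
\log R=\Lambda(-1)=\tau^2\big(1+O(|\psi_1|)\big),\qquad
\Lambda(x_\star)=-\frac{\tau^2}8\big(1+O(|\psi_1|)\big).
\end{equation}
Under the density proportional to $\pi\rho^{x_\star}$, the variable $\log\rho$ has mean $0$ and, for small $\eps_0$, variance at most $2\tau^2$. So $|\log\rho|\le2\tau$ with probability at least $1/2$. The inequalities
$\frac12\rho^{x_\star}\e^{-|\log\rho|}\le\rho/(1+\rho)\le\rho^{x_\star}$ now give
\begin{equation}\nonumber
\tfrac14\exp\big(\Lambda(x_\star)-2\tau\big)\le\omega\le\exp\Lambda(x_\star),
\end{equation}
and (d) follows. \qed
\end{proof}

\subsection{Conclusions}

Theorem \ref{Main} determines what forward moves of an invariant kernel can contribute to an unbiased MCML increment. In the autologistic model with small $\psi_1\ne0$ and large $N$, \texttt{ISReMC} cannot come within a polynomial factor of independent sampling until its increments have size $R$, up to powers of $N$. Algorithm \texttt{DiscMC} does so at size $R^{1/8+O(|\psi_1|)+o(1)}$ with the same ingredients, and no valid scheme has a smaller exponent. To leading exponential order, a given budget therefore covers about eight times as many sites.

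The size of an increment is still exponential in $N$. By Theorem \ref{Auto}(a), avoiding this requires leaving our class. Our lower bounds do not cover annealing through intermediate kernels \cite{AIS}, couplings \cite{JOA}, or trajectories of unbounded random length. Nor do they cover schemes which reverse time or run several chains from one point, apart from part (c) of Theorem \ref{Auto}. Example \ref{Reversal} shows that reversal changes the optimum. We have not determined the optimum for these wider classes.

\appendix

\section{Appendix: two cited theorems}

The first statement follows from \cite[Theorem 2.18 and Corollary 3.1]{HH} and the Cram\'er--Wold device.

\begin{cthm}\label{MG}
Let $\xi_j$ be uniformly bounded vector martingale differences. Then $m^{-1}\sum_{j\le m}\xi_j\to0$ almost surely. If also $\Ex(\xi_j\xi_j\t\mid\mathcal F_{j-1})$ converges almost surely to a constant matrix $V$, then $m^{-1/2}\sum_{j\le m}\xi_j\to\mathcal N(0,V)$ in distribution.
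\end{cthm}

The second is a part of the main theorem of \cite{KP}.

\begin{cthm}\label{KP}
Consider a finite set with a symmetric and reflexive relation of incompatibility. Give its elements $A$ complex weights $w(A)$. Suppose that a nonnegative function $L$ satisfies
\begin{equation}\nonumber
\sum_{A'\text{ incompatible with }A}|w(A')|\,\e^{L(A')}\le L(A)\qquad\text{for every }A .
\end{equation}
Then the sum of $\prod_{A\in\mathcal A}w(A)$ over all pairwise compatible families $\mathcal A$, including the empty one, is not zero.
\end{cthm}

\end{document}
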